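# Semi-adversarial Linear, Contextual and Graph Bandits: Optimal Adaptation to the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semi-adversarial setting, an adversary picks each round's mean loss vector from a convex set that the learner does not know. An arm is *effective* if it is optimal for some vector in this set. With full information, the leading term of the regret is known to depend only on the effective arms. For linear, contextual and graph bandits, existing guarantees return to the worst-case rate as soon as two effective arms take turns being optimal. We give one exponential-weights algorithm for all three models, with regret

$$O\left(\sqrt{d_0T\ln N_0}+\frac{d\ln T\ln(NT)}{\Delta_{\min}}\right)$$

against adaptive adversaries. Here $N$ and $d$ are the number and dimension of all arms, $N_0$ and $d_0$ are those of the effective arms, and $\Delta_{\min}$ is the smallest gap of an ineffective arm. The algorithm is not told $N_0$, $d_0$ or $\Delta_{\min}$. It also tolerates corruption and keeps the worst-case bound $O(\sqrt{dT\ln N})$. The leading term is optimal up to a constant, and the squared logarithm of $T$ is unavoidable.

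## 1 Introduction

Many bandit problems have too many arms to explore one at a time, and are learnable only because one observation carries information about many arms. In linear bandits the arms share a loss parameter. In contextual bandits many policies recommend the same action. In graph bandits an arm reveals the losses of its neighbors. With $N$ arms and $T$ rounds, each model admits adversarial regret $O(\sqrt{dT\ln N})$, where $d$ is the feature dimension, the number of actions, or the independence number (Bubeck et al., 2012; Auer et al., 2002; Mannor and Shamir, 2011). When the losses are stochastic and the best arm is separated by a gap, the regret can instead be logarithmic in $T$.

Best-of-both-worlds algorithms obtain both rates without being told the environment (Lee et al., 2021; Kong et al., 2023; Dann et al., 2023). Their improved rate requires the same arm to stay optimal, up to limited corruption. This excludes simple situations. In a large network, two routes may alternate unpredictably as the fastest while all others are always slower. The existing bounds then charge for the dimension of the whole network.

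Bilodeau et al. (2023) introduced the *semi-adversarial* setting to describe such situations. They showed that with full information, $\sqrt{T\ln N}$ can be replaced adaptively by $\sqrt{T\ln N_0}$, where $N_0$ counts the arms that can be optimal. Partial feedback adds a difficulty. Ineffective arms increase the variance of the loss estimates and occupy directions that must be explored. They cannot be discarded, since against an unrestricted adversary any arm may recover. This raises the following question:

*Can a learner with structured partial feedback pay, in the leading term, only for the dimension and the log-cardinality of the effective arms?*

We show that it can. Our algorithm gives each arm its own temperature (inverse learning rate), and raises it once the learner has built up enough negative regret against that arm. The resulting leading term is $\sqrt{d_0T\ln N_0}$, with no additional logarithm. The guarantee holds against the best arm of the realized loss sequence, and we prove that the leading term is optimal in all three models. Table 1 compares the bounds for linear bandits.

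## 2 Related Works

**Table 1.** Regret orders for linear bandits, with corruption level $C$ and $L\asymp\ln(NT)$. The quantity $c^*$ is the instance-optimal constant of stochastic linear bandits. Some lower-order terms of earlier bounds are omitted.

| | Type of bound | $N_0=1$ | Leading term for $N_0\ge2$ |
|---|---|---|---|
| Zimmert and Lattimore (2022) | high probability | $\sqrt{dT\ln N}$ | $\sqrt{dT\ln N}$ |
| Lee et al. (2021) | high probability | $\frac{dL\ln T}{\Delta_{\min}}+C$ | $\sqrt{dTL\ln T}$ |
| Kong et al. (2023) | pseudo-regret | $\frac{dL\ln T}{\Delta_{\min}}+\sqrt{\frac{CdL\ln T}{\Delta_{\min}}}$ | $\sqrt{dTL\ln T}$ |
| Dann et al. (2023) | pseudo-regret | $\frac{d\ln N\ln T}{\Delta_{\min}}+\sqrt{\frac{Cd\ln N\ln T}{\Delta_{\min}}}$ | $\sqrt{dT\ln N}$ |
| Zhao and Tan (2026) | pseudo-regret | $c^*\ln N\ln T+\frac{\sqrt{Cd\ln N}}{\Delta_{\min}^{129/256}}$ | $\sqrt{dT\ln N}$ |
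| Theorem 1 | expected regret | $\frac{dL\ln T}{\Delta_{\min}}+\sqrt{\frac{Cd\ln N}{\Delta_{\min}}}$ | $\sqrt{d_0T\ln N_0}$ |

**Semi-adversarial learning.** With full information, the minimax rate is $\sqrt{T\ln N_0}+\ln N/\Delta_{\min}$, and it can be attained adaptively (Bilodeau et al., 2023; Negrea et al., 2021). Several intermediate regimes have been studied for multi-armed bandits. They assume either one arm that pulls ahead of all others (Seldin and Slivkins, 2014; Wei and Luo, 2018; Pogodin and Lattimore, 2019), or several optimal arms that remain tied (Jin et al., 2023). For adversarial Lipschitz bandits, Podimata and Slivkins (2021) bound the regret through covering numbers of near-optimal arms. We know of no earlier semi-adversarial guarantee that exploits linear, contextual or graph feedback.

**Best-of-both-worlds algorithms.** Bubeck and Slivkins (2012) began this line of work. Auer and Chiang (2016) used negative regret against a bad arm to pay for noticing its recovery late, an idea that we also use. Much later work relies on self-bounding inequalities (Wei and Luo, 2018; Zimmert and Seldin, 2021). Ito et al. (2022) combined such an inequality with a temperature driven by entropy for graph bandits, and Kong et al. (2023) did so for linear bandits. Our rule for the lowest temperature is a variant of this technique, in the stability–penalty matching form of Ito et al. (2024). We use their self-bounding step when $N_0=1$.

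**Other algorithmic ingredients.** Exponential weights with arm-dependent learning rates appear in Bubeck et al. (2017) and Chen et al. (2021). Variance bonuses come from Auer et al. (2002) and Bartlett et al. (2008). Our estimators are standard: centered least squares, as in Zimmert and Lattimore (2022) and Dann et al. (2023), and importance weighting on graphs, as in Mannor and Shamir (2011).

## 3 Preliminaries

Let $D$ be a set of $N\ge2$ arms, and let the horizon $T\ge8$ be known. Write $\mathcal H_t$ for the history through round $t$. In round $t$ the environment, knowing $\mathcal H_{t-1}$, draws side information $\omega_t$ and a loss vector $\ell_t\in[-1,1]^D$. The learner draws an arm $x_t$ from a distribution $p_t$ determined by its past observations, conditionally independently of $(\omega_t,\ell_t)$. It then sees $\omega_t$ and its feedback.

Each feedback model comes with a dimension $d(V)$ for nonempty $V\subseteq D$.

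- **Linear bandits.** Here $\omega_t$ consists of feature vectors $\phi_t(x)$, and $\mathbb E[\ell_t(x)\mid\mathcal H_{t-1},\omega_t]=\langle\phi_t(x),\theta_t\rangle$ for an unknown $\theta_t$. The learner sees $\ell_t(x_t)$. We let $d(V)$ be the largest number of affinely independent vectors in $\phi_t(V)$, over all rounds and outcomes.
- **Contextual bandits.** The arms are policies, each of which recommends one of $K$ actions and suffers that action's loss. This is the linear model in which $\phi_t(x)$ is the unit vector of the recommended action. Hence $d(V)\le\min\{K,|V|\}$.
- **Graph bandits.** Here $\omega_t$ is an undirected graph on $D$. The learner sees the losses of $x_t$ and its neighbors. We let $d(V)$ be the largest independence number of the subgraph induced by $V$, over all rounds and outcomes.

In each case $d(\cdot)$ is monotone and $1\le d(V)\le|V|$. We write $d=d(D)$.

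Let $m_t=\mathbb E[\ell_t\mid\mathcal H_{t-1}]$. The expected regret, and its counterpart for the mean losses, are

$$R(T)=\mathbb E\Big[\sum_{t=1}^T\ell_t(x_t)-\min_x\sum_{t=1}^T\ell_t(x)\Big],\qquad \bar R(T)=\mathbb E\Big[\sum_{t=1}^Tm_t(x_t)-\min_x\sum_{t=1}^Tm_t(x)\Big].$$

As in Bilodeau et al. (2023), the minimum is inside the expectation. Both quantities are therefore at least the pseudo-regret.

**Definition 1 (Semi-adversarial environment with corruption).** Let $\mathcal M\subseteq[-1,1]^D$ be nonempty, closed and convex. An environment is $(\mathcal M,C)$-semi-adversarial if $\sum_{t=1}^T\min_{m\in\mathcal M}\|m_t-m\|_\infty\le C$ almost surely. The gap of arm $x$ is

$$\Delta(x)=\min_{m\in\mathcal M}\Big(m(x)-\min_{x'}m(x')\Big)\in[0,2].$$

The effective arms form the nonempty set $U_0=\{x:\Delta(x)=0\}$. We set $N_0=|U_0|$, $d_0=d(U_0)$ and $\Delta_{\min}=\min_{x\notin U_0}\Delta(x)$.

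A singleton $\mathcal M$ gives the stochastic setting, and $\mathcal M=[-1,1]^D$ gives the adversarial one. In a repeated game against an arbitrary opponent, $\mathcal M$ is the convex hull of the columns of the unknown loss matrix. By the minimax theorem, the effective arms are then those not strictly dominated by a mixed strategy.

The *deficit* of arm $x$ after round $t$ is

$$\Gamma_t(x)=\sum_{s\le t}m_s(x)-\min_{x'}\sum_{s\le t}m_s(x').$$

Replace each $m_s$ by a nearest point of $\mathcal M$. The average of these points lies in $\mathcal M$, so

$$\Gamma_t(x)\ge\Delta(x)\,t-2C.\tag{1}$$

Throughout, $O(\cdot)$ hides only universal constants.

## 4 Algorithm

The algorithm uses an estimate $\hat r_t(x)$ of its one-round regret against $x$, together with a bound $v_t(x)$ on the second moment of that estimate.

For linear and contextual bandits, let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $\phi_t(x)$ under $x\sim p_t$. With $\Sigma_t^+$ denoting the pseudoinverse, set

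$$\hat r_t(x)=(\mu_t-\phi_t(x))^\top\Sigma_t^+(\phi_t(x_t)-\mu_t)\,\ell_t(x_t),\qquad v_t(x)=\|\phi_t(x)-\mu_t\|^2_{\Sigma_t^+}.$$

For graph bandits, let $P_t(x)$ be the total $p_t$-mass of $x$ and its neighbors, and set

$$\hat r_t(x)=\ell_t(x_t)-\frac{\ell_t(x)\mathbf 1\{x\text{ is observed}\}}{P_t(x)},\qquad v_t(x)=\frac{6(1-p_t(x))}{P_t(x)}.$$

The analysis depends on the feedback model only through the next lemma. Write $\tilde{\mathbb E}_t=\mathbb E[\,\cdot\mid\mathcal H_{t-1},\omega_t]$ and $\tilde r_t(x)=\tilde{\mathbb E}_t[\ell_t(x_t)-\ell_t(x)]$.

**Lemma 1 (Estimators).** If $p_t$ has full support, then for all $x\in D$ and nonempty $V\subseteq D$,

$$\tilde{\mathbb E}_t\hat r_t(x)=\tilde r_t(x),\qquad \tilde{\mathbb E}_t\hat r_t(x)^2\le v_t(x),$$

$$\sum_{x\in V}p_t(x)v_t(x)\le6d(V),\qquad p_t(x)v_t(x)\le6(1-p_t(x)).$$

---

**Algorithm 1. Exponential weights with arm-wise temperatures**

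Set $L=\ln(2NT^2)$. For every $x$, set $\beta_1(x)=16$, $w_1(x)=1/N$ and $A_1(x)=0$. For $t=1,\dots,T$:

1. Set $p_t(x)=w_t(x)e^{-\lambda_t/\beta_t(x)}$, where $\lambda_t$ is the unique real number for which $\sum_xp_t(x)=1$.

2. Play $x_t\sim p_t$. For every $x$, compute the clipped estimate and the bonus
$$y_t(x)=\operatorname{clip}_{[-1/8,\,1/8]}\Big(\frac{\hat r_t(x)}{\beta_t(x)}\Big),\qquad a_t(x)=\min\Big\{\frac{4v_t(x)}{\beta_t(x)^2},\frac13\Big\}.$$

3. Let $b_t=\min_x\beta_t(x)$ and $F_t=\{x:\beta_t(x)=b_t\}$. Let
$$q_t=\sum_x\frac{p_t(x)v_t(x)}{\beta_t(x)},\qquad Z_t=\sum_{s\le t:\ b_s=b_t}q_s.$$
Call round $t$ *forcing* if $Z_t\ge b_t\ln(e|F_t|)$.

4. For every $x$, let $S_t(x)=\ln(1/p_t(x))+A_t(x)$ and apply the first rule that fits.
   - **Earned promotion.** If $\beta_t(x)<T$ and $S_t(x)\ge6L$, let $\beta_{t+1}(x)$ be the largest power of two not exceeding $\min\{2T,\ \beta_t(x)S_t(x)/(3L)\}$. Set $w_{t+1}(x)=e^{-L}$ and $A_{t+1}(x)=0$.
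   - **Forced promotion.** If $t$ is forcing and $x\in F_t$, set $\beta_{t+1}(x)=2b_t$, $w_{t+1}(x)=1/|F_t|$ and $A_{t+1}(x)=0$.
   - **Ordinary update.** Set $\beta_{t+1}(x)=\beta_t(x)$, $w_{t+1}(x)=p_t(x)e^{y_t(x)+2a_t(x)}$ and $A_{t+1}(x)=A_t(x)+a_t(x)$.

---

The quantity $q_t$ is the variance cost of round $t$. Raising the temperature of an arm lowers its share of this cost, but slows the response if that arm becomes good. The product $\beta_t(x)S_t(x)$ measures the credit that the learner holds against $x$, and an earned promotion spends this credit on a higher temperature. A forced promotion occurs when the accumulated variance cost matches the entropy penalty of the coldest arms.

### 4.1 Theoretical Results

**Theorem 1.** In each of the three feedback models, Algorithm 1 has the following guarantees.

- In every environment, $R(T)\le O(\sqrt{dT\ln N})$.

- In every $(\mathcal M,C)$-semi-adversarial environment with $N_0<N$,
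$$R(T)\le O\left(\sqrt{d_0T\ln N_0}+\frac{d\ln T\ln(NT)}{\Delta_{\min}}+\sqrt{\frac{Cd\ln N}{\Delta_{\min}}}\right).$$

- More generally, for every $\varepsilon\in(0,2]$ and $U=\{x:\Delta(x)<\varepsilon\}$,
$$R(T)\le O\left(\sqrt{d(U)\,T\ln|U|}+\kappa(\varepsilon)\ln T\ln(NT)+\sqrt{\frac{Cd\ln N}{\varepsilon}}\right),\tag{2}$$
where
$$\kappa(\varepsilon)=\int_\varepsilon^\infty\frac{d(\{x:\Delta(x)\le g\})}{g^2}\,\mathrm dg\le\min\Big\{\frac d\varepsilon,\ \sum_x\frac1{\max\{\Delta(x),\varepsilon\}}\Big\}.$$

The algorithm also adapts when there is no constraint set and the relevant arms are identified only in hindsight. Let

$$V_n(\gamma)=\{x:\Gamma_s(x)\le\gamma\text{ for all }s\le n\}$$

be the set of arms that have never been more than $\gamma$ behind. Put $\operatorname{comp}(V)=d(V)\ln(e|V|)$, with $\operatorname{comp}(\emptyset)=0$.

**Theorem 2.** In every environment, Algorithm 1 satisfies

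$$\bar R(T)\le O\left(L+d\ln T+\mathbb E\sum_n\ \inf_{\gamma>0}\Big\{\sqrt{n\operatorname{comp}(V_n(\gamma))}+\frac{ndL}{\gamma}\Big\}\right),$$

where $n$ ranges over the powers of two in $[1,T]$.

The next result shows that Theorem 1 is tight. It holds even if the learner sees $\omega_t$ before acting.

**Theorem 3.** There are universal constants $c>0$ and $k_0$ for which the following hold, with $C=0$.

- Let $k\ge k_0$ and $J\ge1$ be integers, and let $T\ge J^2k\ln k$. There is a linear bandit problem with $N_0=k^J$ and $d_0=J(k-1)+1$ on which every algorithm has $R(T)\ge c\sqrt{d_0T\ln N_0}$ against some adversary. The same holds for contextual and graph bandits with $N_0=k^J$ and $d_0=k$. The problems may contain any number of further arms with any gap in $(0,1]$.

- Fix $\Delta_2,\dots,\Delta_K\in(0,1/2]$ and let $T$ be sufficiently large. Suppose that a $K$-armed bandit algorithm has $R(T)\le T^{2/3}$ whenever $N_0\le2$ and all positive gaps are at least $\min_i\Delta_i$. Then on i.i.d. $\pm1$ losses with means $(0,\Delta_2,\dots,\Delta_K)$, it has
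$$R(T)\ge c\ln^2T\sum_{i=2}^K\frac1{\Delta_i}.$$

**Importance of the results.** When $N_0\ge2$, the leading term is the minimax regret of a learner who is told the effective arms. For example, two competing policies among $N$ give a leading term of $\sqrt T$ instead of $\sqrt{KT\ln N}$. In Theorem 1's bound for $N_0<N$, the total number of arms enters only through logarithms in the lower-order terms. Treating the arms as unrelated would make both the leading term and the gap term polynomial in the corresponding number of arms.

When $N_0=1$, the leading term vanishes. On the $K$-armed instances of Theorem 3, the bound (2) with $\varepsilon=\Delta_{\min}$ then matches the lower bound up to a constant.

**Technical challenge.** The usual self-bounding constraint is unavailable when $N_0\ge2$. If two arms take turns being optimal, a learner can have regret $-\Omega(T)$, so small regret does not imply few plays of ineffective arms.

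The standard analysis with a single temperature is also insufficient. The target rate calls for $\beta\approx\sqrt{d_0T/\ln N_0}$. The variance and exploration costs $dT/\beta$ then bring the ambient dimension back into the leading term.

We avoid counting plays of ineffective arms. Instead, we bound the regret against each arm from both sides, around the common value $\sum_t\lambda_t$. This value cancels when two arms are compared, which shows that an arm with a large deficit must have a high temperature. By (1), ineffective arms reach temperatures of order at least $\Delta_{\min}t/L$. Their total variance cost is then polylogarithmic however often they are played.

**Comparisons with the closest works.** When $N_0=1$, Dann et al. (2023) and Zhao and Tan (2026) have a single logarithm of $T$. Their adversarial guarantees concern pseudo-regret, and Theorem 3 rules out that rate for the regret studied here. Lee et al. (2021) and Zhao and Tan (2026) also obtain the instance constant $c^*$, which we do not. With full information, the gap term of Negrea et al. (2021) is smaller than ours.

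We include Theorem 3 to establish tightness, and the effects behind it are known. Its second part follows the argument of Auer and Chiang (2016) while tracking the gaps; see also Lee et al. (2021). Bacchiocchi et al. (2026) show that a logarithm of the number of arms, as in the first part, is necessary for $m$-set bandits.

## 5 Theoretical Analysis

We state three lemmas and deduce Theorems 1 and 2 from them. All lemmas are proved in Section 5.1. Let

$$r_t(x)=\langle p_t,m_t\rangle-m_t(x),\qquad Q=\sum_{t=1}^Tq_t.$$

Then $\bar R(T)=\mathbb E\max_x\sum_tr_t(x)$.

**Lemma 2 (Regret decomposition).** $\bar R(T)\le48L+18+33\,\mathbb E[Q]$.

**Lemma 3 (Deficits and temperatures).** There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le1/T$ on which $\Gamma_s(x)\le67L\beta_t(x)$ for all $x$ and all $s\le t\le T$.

**Lemma 4 (Localized variance cost).** Let $I\subseteq\{1,\dots,T\}$ and let $U\subseteq D$ be nonempty. Both may depend on the whole run. Put $\bar b_t=\min_{x\notin U}\beta_t(x)$, with $\bar b_t=\infty$ if $U=D$, and

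$$z_t=\sum_{x\in U}p_t(x)v_t(x),\qquad\bar q_t=\sum_{x\in D}\frac{p_t(x)v_t(x)}{\max\{\beta_t(x),\bar b_t\}}.$$

Then

$$\sum_{t\in I}q_t\le3\sqrt{\ln(e|U|)\sum_{t\in I}z_t}+d+\sum_{t\in I}\bar q_t.$$

By Lemma 1, $q_t\le6d/b_t\le d$. Thus $\mathbb E[Q\mathbf 1_{\mathcal E^c}]\le d$, and Lemma 2 gives

$$\bar R(T)\le O\big(L+d+\mathbb E[Q\mathbf 1_{\mathcal E}]\big).\tag{3}$$

To pass to realized losses, let $M(x)=\sum_{t=1}^T(m_t(x)-\ell_t(x))$. The definitions give

$$R(T)=\bar R(T)+\mathbb E\max_x\big(M(x)-\Gamma_T(x)\big).\tag{4}$$

Hoeffding's lemma gives $\mathbb Ee^{\eta M(x)}\le e^{\eta^2T/2}$ for all real $\eta$. Hence, for any fixed nonempty $V$ and either sign,

$$\mathbb E\max_{x\in V}\big(\pm M(x)\big)\le\sqrt{2T\ln|V|}.\tag{5}$$

**Regret analysis in the adversarial setting.** Apply Lemma 4 to all rounds with $U=D$. Together with (3)–(5), this gives

$$R(T)\le O\big(\sqrt{dT\ln N}+L+d\big).$$

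If $T\ge d\ln N$, the first term dominates. Otherwise $R(T)\le2T\le2\sqrt{dT\ln N}$. This proves the first claim of Theorem 1.

**Regret analysis in the semi-adversarial setting with corruptions.** The second claim is (2) with $\varepsilon=\Delta_{\min}$, so it suffices to prove (2). Let $U=\{x:\Delta(x)<\varepsilon\}$ and

$$B=\kappa(\varepsilon)L\ln T+\sqrt{Cd\ln N/\varepsilon}.$$

All gaps are at most $2$ and $U_0$ is nonempty, so $\kappa(\varepsilon)\ge\max\{1/\varepsilon,\ d/2\}$. We also have

$$\frac1{\max\{\Delta(x),\varepsilon\}}=\int_\varepsilon^\infty\frac{\mathbf 1\{\Delta(x)\le g\}}{g^2}\,\mathrm dg.\tag{6}$$

Together with $d(V)\le\min\{d,|V|\}$, this gives the stated upper bounds on $\kappa(\varepsilon)$.

For the rounds $t\le4C/\varepsilon$, apply Lemma 4 with the set $D$. Their total cost is $O(d+\sqrt{Cd\ln N/\varepsilon})=O(B)$.

For $t>4C/\varepsilon$ and $x\notin U$, (1) gives $\Gamma_t(x)\ge\Delta(x)t/2$. On $\mathcal E$, it follows that $\beta_t(x)\ge\Delta(x)t/(134L)$. Consequently, for every $x\in D$,

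$$\max\{\beta_t(x),\bar b_t\}\ge\frac{t\max\{\Delta(x),\varepsilon\}}{134L}.$$

By (6) and Lemma 1, $\bar q_t\le804L\kappa(\varepsilon)/t$. Apply Lemma 4 to these rounds with the set $U$. By (3) and Jensen's inequality,

$$\bar R(T)\le O\left(\sqrt{\ln(e|U|)\ \mathbb E\sum_{t=1}^Tz_t}+B\right).\tag{7}$$

If $|U|\ge2$, then $z_t\le6d(U)$ gives $\bar R(T)\le O(\sqrt{d(U)T\ln|U|}+B)$.

Suppose instead that $U=\{x^*\}$. Then $x^*$ minimizes every $m\in\mathcal M$, with margin at least $\varepsilon$. Hence

$$\bar R(T)\ge\mathbb E\sum_tr_t(x^*)\ge\varepsilon\,\mathbb E\sum_t(1-p_t(x^*))-2C.$$

Since $z_t\le6(1-p_t(x^*))$, (7) becomes

$$\bar R(T)\le O\Big(\sqrt{(\bar R(T)+2C)/\varepsilon}+B\Big).$$

Solving this inequality gives $\bar R(T)\le O(1/\varepsilon+\sqrt{C/\varepsilon}+B)=O(B)$. Thus (2) holds for $\bar R(T)$ in both cases.

It remains to bound the last term of (4). If $T\le4C/\varepsilon$, it is at most $\sqrt{2T\ln N}=O(B)$. Otherwise $\Gamma_T(x)\ge\varepsilon T/2$ for all $x\notin U$. Fixing $x^\circ\in U$, we get

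$$\max_x\big(M(x)-\Gamma_T(x)\big)\le\max_{x\in U}M(x)+\max_x\big(M(x)-M(x^\circ)-\varepsilon T/2\big)_+.$$

By (5), the first maximum has expectation at most $\sqrt{2T\ln|U|}$. For $\eta=\varepsilon/4$, Hoeffding's lemma gives

$$\mathbb Ee^{\eta(M(x)-M(x^\circ)-\varepsilon T/2)}\le e^{2\eta^2T-\eta\varepsilon T/2}=1.$$

The second maximum therefore has expectation at most $(4/\varepsilon)\ln(N+1)=O(B)$. This proves Theorem 1. ∎

**Regret analysis without a constraint set.** Work on $\mathcal E$, and fix a power of two $n\le T$ and a number $\gamma>0$. Take $I=\{t\le T:n\le t<2n\}$ and $U=V_n(\gamma)$. By Lemma 3, $\beta_t(x)\ge\gamma/(67L)$ for all $t\in I$ and $x\notin U$.

If $U$ is empty, then $q_t\le402dL/\gamma$ on $I$. Otherwise $\bar q_t\le402dL/\gamma$, and Lemma 4 applies. In both cases,

$$\sum_{t\in I}q_t\le3\sqrt{6n\operatorname{comp}(U)}+d+\frac{402\,ndL}{\gamma}.$$

Take the infimum over $\gamma$, sum over $n$, and use (3). This proves Theorem 2. ∎

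### 5.1 Proof of Useful Lemmas

**Proof of Lemma 1.** We drop the index $t$.

In the linear model, $\tilde{\mathbb E}[(\phi(x_t)-\mu)\ell(x_t)]=\Sigma\theta$. Since $p$ has full support, $\phi(x)-\mu$ lies in the range of $\Sigma$. Thus $\tilde{\mathbb E}\hat r(x)=\langle\mu-\phi(x),\theta\rangle=\tilde r(x)$.

The function $f(x')=(\phi(x)-\mu)^\top\Sigma^+(\phi(x')-\mu)$ has mean zero and variance $v(x)$ under $p$. Since $|\ell|\le1$, we get $\tilde{\mathbb E}\hat r(x)^2\le v(x)$. Also $f(x)=v(x)$, so

$$p(x)v(x)=\operatorname{Cov}_p(f,\mathbf 1_{\{x\}})\le\sqrt{v(x)p(x)(1-p(x))}.$$

Hence $p(x)v(x)\le1-p(x)$. Finally, $\Sigma_V=\sum_{x\in V}p(x)(\phi(x)-\mu)(\phi(x)-\mu)^\top$ satisfies $0\preceq\Sigma_V\preceq\Sigma$. Therefore

$$\sum_{x\in V}p(x)v(x)=\operatorname{tr}(\Sigma^+\Sigma_V)\le\operatorname{rank}\Sigma_V\le d(V).$$

In the graph model, unbiasedness is immediate. Write $p=p(x)$ and $P=P(x)\ge p$. The played arm is $x$, a neighbor of $x$, or neither, so

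$$\tilde{\mathbb E}\hat r(x)^2\le p\Big(\frac1P-1\Big)^2+(P-p)\Big(\frac1P+1\Big)^2+(1-P)\le(1+4+1)\frac{1-p}{P}.$$

For the middle term we used $(P-p)/P\le1-p$. The bound $p(x)v(x)\le6(1-p(x))$ follows from $p\le P$.

For the sum over $V$, give each $x\in V$ an independent exponential clock of rate $p(x)$. The vertices that ring before all their neighbors in $V$ form an independent set. Vertex $x$ belongs to this set with probability at least $p(x)/P(x)$. Hence $\sum_{x\in V}p(x)/P(x)\le d(V)$. ∎

The remaining proofs use the following structure. Temperatures are powers of two, and every promotion at least doubles a temperature. A *stage* of arm $x$ is a maximal interval of rounds on which $\beta_t(x)$ is constant. A *phase* is a maximal interval on which $b_t$ is constant.

In a forcing round every arm of $F_t$ is promoted, so that round ends its phase. Writing $\mathcal T$ for the set of forcing rounds, we obtain

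$$\sum_{t\in\mathcal T}b_t\ln(e|F_t|)\le\sum_{t\in\mathcal T}Z_t\le Q.\tag{8}$$

We need two auxiliary lemmas.

**Lemma 5 (One-round moments).** For each arm, with its argument suppressed,

$$\mathbb E[e^{\pm y_t-a_t}\mid\mathcal H_{t-1}]\le e^{\pm r_t/\beta_t},\qquad\tilde{\mathbb E}_te^{y_t+2a_t}\le1+\frac{\tilde r_t}{\beta_t}+\frac{27v_t}{\beta_t^2}.$$

**Proof.** Put $\rho=\tilde r_t/\beta_t$, so that $|\rho|\le1/8$. The inequality $(|s|-1/8)_+\le2s^2$ and Lemma 1 give

$$|\tilde{\mathbb E}_ty_t-\rho|\le\min\Big\{\frac{2v_t}{\beta_t^2},\frac14\Big\},\qquad\tilde{\mathbb E}_ty_t^2\le\min\Big\{\frac{v_t}{\beta_t^2},\frac1{64}\Big\}.$$

Since $e^s\le1+s+s^2$ for $|s|\le1$,

$$\tilde{\mathbb E}_te^{\pm y_t}\le1\pm\rho+\min\Big\{\frac{3v_t}{\beta_t^2},\frac{17}{64}\Big\}\le1\pm\rho+\frac78a_t\le(1\pm\rho)e^{a_t}.$$

The bonus $a_t$ is determined by $(\mathcal H_{t-1},\omega_t)$. Divide by $e^{a_t}$ and average over $\omega_t$, using $\mathbb E[\tilde r_t\mid\mathcal H_{t-1}]=r_t$. The result is at most $1\pm r_t/\beta_t\le e^{\pm r_t/\beta_t}$, which is the first claim.

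For the second claim, $3a_t\le1$ implies $e^{3a_t}\le1+6a_t$. Therefore

$$\tilde{\mathbb E}_te^{y_t+2a_t}\le(1+\rho)(1+6a_t)\le1+\rho+\tfrac{27}4a_t\le1+\rho+27v_t/\beta_t^2.\qquad∎$$

For each $s\le T$, define

$$\xi_s^\pm(x)=\max_{s\le t\le T}\ \sum_{u=s}^{t-1}\left[\pm\Big(\frac{r_u(x)}{\beta_u(x)}-y_u(x)\Big)-a_u(x)\right]\ \ge0.$$

By Lemma 5, the exponentials of these sums are supermartingales. Ville's inequality gives

$$\mathbb P\big(\xi_s^\pm(x)>z\mid\mathcal H_{s-1}\big)\le e^{-z}\qquad\text{for all }z\ge0.\tag{9}$$

Let $G_x(s,t)=\sum_{u=s}^t(r_u(x)-\lambda_u)$.

**Lemma 6 (Two-sided control of the regret).** If a stage of $x$ starts at round $s$, has temperature $\beta$ and contains round $t$, then

$$-3S_t(x)-\xi_s^-(x)-1\ \le\ \frac{G_x(s,t)}\beta\ \le\ \ln\frac1{w_s(x)}+\xi_s^+(x)+1-S_t(x).\tag{10}$$

Moreover, let $Y=2T\sum_{s\le T}\sum_{x'}(\xi_s^+(x')-L)_+$. Then for all $x$ and $n\le T$,

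$$G_x(1,n)\le48L+Y+\sum_{u\in\mathcal T,\ u<n}2b_u\Big(\ln(e|F_u|)+\max_{x'\in F_u}\xi^+_{u+1}(x')\Big).\tag{11}$$

**Proof.** We suppress $x$. The updates in rounds $s,\dots,t-1$ are ordinary, so $A_t=\sum_{u=s}^{t-1}a_u$ and

$$\ln p_t=\ln w_s+\sum_{u=s}^{t-1}y_u+2A_t-\frac1\beta\sum_{u=s}^t\lambda_u.$$

Using $S_t=\ln(1/p_t)+A_t$, this rearranges to

$$\frac{G_x(s,t)}\beta=\ln\frac1{w_s}-S_t-A_t+\sum_{u=s}^{t-1}\Big(\frac{r_u}\beta-y_u\Big)+\frac{r_t}\beta.$$

The sum on the right lies in $[-A_t-\xi_s^-,\ A_t+\xi_s^+]$. Since $|r_t|\le\beta$, $w_s\le1$ and $0\le A_t\le S_t$, we obtain (10).

For (11), split $\{1,\dots,n\}$ along the stages of $x$ and add the upper bounds in (10). Each piece contributes a *fee* $\beta(\ln(1/w_s)+\xi_s^++1)$, minus a nonnegative *credit* $\beta S_t$ evaluated at its last round. Every stage starts with $w_s\ge e^{-L}$, so its fee is at most $3L\beta+\beta(\xi_s^+-L)_+$. There are three kinds of stage.

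- For the first stage, $3L\beta=48L$.
- For a stage opened by an earned promotion in round $u$, the update rule gives $3L\beta\le\beta_uS_u$. This part of the fee is cancelled by the credit of the preceding stage.
- For a stage opened by a forced promotion in round $u$, the whole fee is at most the $u$-th summand of (11).

In the first two cases $\beta\le2T$, so the remaining terms $\beta(\xi_s^+-L)_+$ sum to at most $Y$. ∎

**Proof of Lemma 2.** By (9), $\mathbb EY\le2T\cdot NTe^{-L}=1$. Also,

$$\mathbb E\Big[\max_{x'\in F_u}\xi_{u+1}^+(x')\ \Big|\ \mathcal H_u\Big]\le\int_0^\infty\min\{1,|F_u|e^{-z}\}\,\mathrm dz=\ln(e|F_u|).$$

The set $F_u$, the value $b_u$ and the event $\{u\in\mathcal T\}$ are determined by $\mathcal H_u$. The right side of (11) does not depend on $x$. Taking $n=T$ and using (8), we get

$$\bar R(T)\le\mathbb E\sum_{t=1}^T\lambda_t+48L+1+4\,\mathbb E[Q].\tag{12}$$

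These expectations are finite. Indeed, the temperatures are bounded for fixed $T$, and $\max_xw_t(x)\in[e^{-L},e]$, so $\lambda_t$ is bounded.

To bound the normalizers, put $W_t=\sum_x\beta_t(x)w_t(x)$ and $\Phi_t=\sum_x\beta_t(x)p_t(x)$. Since $e^s\ge1+s$,

$$W_t=\sum_x\beta_t(x)p_t(x)e^{\lambda_t/\beta_t(x)}\ge\Phi_t+\lambda_t.$$

As $W_1=16$ and $\Phi_T\ge0$, it follows that $\sum_t\lambda_t\le16+\sum_{t<T}(W_{t+1}-\Phi_t)$.

Earned promotions contribute at most $2NTe^{-L}=1/T$ to $W_{t+1}$. Forced promotions contribute at most $2b_t\mathbf 1\{t\in\mathcal T\}$. Hence

$$W_{t+1}\le\sum_x\beta_t(x)p_t(x)e^{y_t(x)+2a_t(x)}+\frac1T+2b_t\mathbf 1\{t\in\mathcal T\}.$$

By Lemma 5 and $\sum_xp_t(x)\tilde r_t(x)=0$, the sum on the right has $\tilde{\mathbb E}_t$-expectation at most $\Phi_t+27q_t$. Using (8) again, we obtain $\mathbb E\sum_t\lambda_t\le17+29\,\mathbb E[Q]$. Substituting this into (12) proves the lemma. ∎

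**Proof of Lemma 3.** Let $\mathcal E$ be the event that all the variables $\xi_s^\pm(x)$ are at most $L$. By (9), $\mathbb P(\mathcal E^c)\le2NTe^{-L}=1/T$.

Temperatures never decrease, so it suffices to treat $s=t$. If $t=1$ or $\beta_t(x)\ge T$, the claim follows from $\Gamma_t(x)\le2t$. Assume that $t\ge2$, that $\beta_t(x)<T$ and that $\mathcal E$ holds.

We first bound the regret against any arm $x'$ from above. On $\mathcal E$ we have $Y=0$, so (11) gives

$$G_{x'}(1,t-1)\le3L\Big(16+\sum_{u\in\mathcal T,\ u<t-1}2b_u\Big)\le6Lb_t\le6L\beta_t(x).$$

The second inequality holds because the numbers in parentheses are distinct powers of two, none larger than $b_t$.

We next bound the regret against $x$ from below. Split $\{1,\dots,t-1\}$ along the stages of $x$, and consider a piece $\{s,\dots,u\}$. We claim that

$$\beta_u(x)S_u(x)\le6L\beta_{u+1}(x).$$

If $x$ does not earn a promotion in round $u$, then $S_u(x)<6L$, because $\beta_u(x)<T$. If it does, then $\beta_{u+1}(x)$ exceeds half of $\min\{2T,\ \beta_u(x)S_u(x)/(3L)\}$. Since $\beta_{u+1}(x)<T$, this minimum equals its second argument. The claim follows in both cases.

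The lower bound in (10) now gives $G_x(s,u)\ge-20L\beta_{u+1}(x)$. Every piece except possibly the last ends in a promotion. The values $\beta_{u+1}(x)$ for those pieces are distinct powers of two, so they sum to at most $2\beta_t(x)$. The last piece adds at most $\beta_t(x)$. Thus $G_x(1,t-1)\ge-60L\beta_t(x)$.

The normalizers cancel when we subtract the two bounds:

$$\Gamma_{t-1}(x)=\max_{x'}G_{x'}(1,t-1)-G_x(1,t-1)\le66L\beta_t(x).$$

Finally, $\Gamma_t(x)\le\Gamma_{t-1}(x)+2\le67L\beta_t(x)$. ∎

**Proof of Lemma 4.** Let $h=\ln(e|U|)$ and $\tau>0$. We divide the rounds of $I$ into three groups.

If $F_t\not\subseteq U$, then $\bar b_t=b_t$, so $q_t=\bar q_t$.

If $F_t\subseteq U$ and $b_t>\tau$, then separating the arms inside and outside $U$ gives $q_t\le z_t/\tau+\bar q_t$.

The remaining rounds have $F_t\subseteq U$ and $b_t\le\tau$. Fix a phase in which $b_t=b\le\tau$. Its last round costs at most $6d/b$. Among its other rounds with $F_t\subseteq U$, let $t$ be the latest, if there is one. This round is not forcing, so all those rounds together cost at most $Z_t<b\ln(e|F_t|)\le bh$. Summing over the values $b=16,32,\dots$ that do not exceed $\tau$, the third group costs at most $2\tau h+d$.

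Altogether,

$$\sum_{t\in I}q_t\le2\tau h+\frac1\tau\sum_{t\in I}z_t+d+\sum_{t\in I}\bar q_t.$$

Taking the infimum over $\tau>0$ completes the proof. ∎

### 5.2 Proof of the Lower Bounds

Both parts of Theorem 3 use the following identity. If $P$ and $P'$ are distributions on $\{-1,1\}$ with means $\mu$ and $\mu'$, then

$$\mathrm{KL}(P\|P')\le\chi^2(P\|P')=\frac{(\mu-\mu')^2}{1-\mu'^2}.\tag{13}$$

**The leading term for linear bandits.** The effective arms are the vectors $x\in\{1,\dots,k\}^J$, with features $(e_{x_1},\dots,e_{x_J})$. Thus $d_0=J(k-1)+1$. Each further arm has its own coordinate and a constant loss in $(0,1]$. Playing $x$ *uses* the pairs $(j,x_j)$ for $j\le J$. Set

$$n=\lceil2T/k\rceil\le3T/k,\qquad\delta=\sqrt{\ln k/(8n)}.$$

The assumption on $T$ gives $J\delta\le1/4$.

Mark each pair $(j,i)$ independently with probability $1/12$. A pair is *live* in a round if it is marked and has been used fewer than $n$ times before that round. The loss of $x$ is a $\pm1$ variable whose mean is $-\delta$ times the number of its live pairs.

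All mean vectors lie in the convex set of maps $x\mapsto-\sum_ju_{j,x_j}$ with $u\in[0,\delta]^{Jk}$. Taking $u=0$ shows that all $k^J$ product arms are effective, and that the gap of a further arm equals its loss. The learner's expected total loss is at least $-\delta nJk/12\ge-\delta JT/4$.

Call a marked pair a *survivor* if it is used fewer than $n$ times in total. A survivor is live in every round. We show that each block $j$ contains a survivor with probability at least $1/2$.

Condition on the learner's random seed, its observations, and the marks in the other blocks. Let $\Lambda_i$ be the likelihood ratio of "marked" to "unmarked" for $(j,i)$, over the first $n$ uses of that pair, or over all its uses if there are fewer. Each round uses at most one pair of block $j$, so the likelihood factorizes over $i$. The marks in the block are therefore conditionally independent, with probabilities $\Lambda_i/(11+\Lambda_i)$.

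Given all the marks, each factor of $1/\Lambda_i$ has conditional expectation $1$ if $(j,i)$ is marked. By (13), it has conditional expectation at most $1+2\delta^2$ otherwise. There are at most $n$ factors, so $\mathbb E[1/\Lambda_i]\le e^{2n\delta^2}=k^{1/4}$. Markov's inequality gives $\mathbb P(\Lambda_i<k^{-1/2})\le k^{-1/4}$. A second application shows that, with probability at least $1-4k^{-1/4}$, at most $k/4$ indices have $\Lambda_i<k^{-1/2}$.

At most $T/n\le k/2$ pairs of the block are used $n$ or more times. On the event above, at least $k/4$ pairs are thus used fewer than $n$ times and have conditional marking probability at least $k^{-1/2}/12$. Hence

$$\mathbb P(\text{block }j\text{ has no survivor})\le4k^{-1/4}+e^{-\sqrt k/48}\le\frac12$$

when $k_0$ is large enough.

Choosing a survivor in every block that has one gives $\mathbb E\min_x\sum_tm_t(x)\le-\delta JT/2$, where the minimum is over product arms. By (5), on average over the marks,

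$$R(T)\ge\frac{\delta JT}4-\sqrt{2TJ\ln k}\ge\frac{J\sqrt{kT\ln k}}{40}\ge\frac{\sqrt{d_0T\ln N_0}}{40}.$$

The second inequality uses $\delta\ge\sqrt{k\ln k/(24T)}$ and a large enough $k_0$. Some fixed choice of marks attains this bound.

**The leading term for contextual and graph bandits.** Split the horizon into $J$ segments, each of length at least $\lfloor T/J\rfloor\ge\max\{T/(2J),\ k\ln k\}$. In segment $j$, policy $x\in\{1,\dots,k\}^J$ recommends action $x_j$. The action losses in each segment come from an independent copy of the construction above with one block. Further policies recommend separate actions with constant positive losses.

The regret against the best product policy is the sum of the regrets of the segments. It is therefore at least

$$\frac J{40}\sqrt{\frac{kT\ln k}{2J}}=\frac{\sqrt{kT\ln N_0}}{40\sqrt2}.$$

Joining the policies that recommend the same action gives a graph problem with the same feedback and $d_0=k$.

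**The gap term.** Let $\mathbb P_0$ denote the i.i.d. environment in the statement. Fix $i\ge2$ and a power of four $\tau\in[T^{5/6},T/4]$. Let $X$ count the plays of arm $i$ in the window $(\tau,4\tau]$, and set $n=\ln T/(72\Delta_i^2)$. Suppose for contradiction that $\mathbb E_0X\le n/2$.

Define $\mathbb P_1$ by changing only arm $i$, and only after round $\tau$. Inside the window its mean is $-\Delta_i$, as long as it has been played at most $n$ times there. In all other rounds after $\tau$ its mean is $0$. This environment has effective arms $\{1,i\}$, and the other gaps are unchanged.

By the chain rule and (13), the divergence from $\mathbb P_0$ to $\mathbb P_1$ of the learner's actions and observations through round $4\tau$ is at most

$$\frac n2\cdot\frac{16\Delta_i^2}3\le\frac{\ln T}{24}.$$

By data processing, this divergence is at least $\mathbb P_0(X\le n)\ln(1/\mathbb P_1(X\le n))-\ln2$. Since $\mathbb P_0(X\le n)\ge1/2$, we obtain $\mathbb P_1(X\le n)\ge T^{-1/12}/4$.

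Under $\mathbb P_1$, the learner's expected loss is at least $-(n+1)$. Arm $1$ has total mean loss $0$, and on $\{X\le n\}$ arm $i$ has total mean loss $-2\tau\Delta_i$. By (5),

$$R(T)\ge\tfrac12\Delta_iT^{3/4}-(n+1)-\sqrt{2T\ln2}>T^{2/3}$$

for large $T$. This contradicts the assumption on the algorithm.

Thus $\mathbb E_0X>\ln T/(144\Delta_i^2)$ in each of $\Omega(\ln T)$ disjoint windows. Under $\mathbb P_0$, each play of arm $i$ adds $\Delta_i$ to the pseudo-regret, which is at most $R(T)$. Summing over windows and arms proves Theorem 3. ∎

## 6 Conclusion

We have shown that linear, contextual and graph bandits admit adaptation across the semi-adversarial spectrum. One algorithm attains the optimal leading term $\sqrt{d_0T\ln N_0}$ without knowing the effective arms, and keeps the worst-case rate. The main step is that the temperature of an arm can track its largest past deficit, at a cost covered by the learner's credit against that arm.

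Two questions remain open. We have not shown that the $\ln N\ln T$ part of the gap term is necessary when $N$ is superpolynomial in $T$. Also, the algorithm stores one weight per arm, so an efficient version for combinatorial action sets would need further ideas.
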